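# Brevity Has a Price! Tight Approximation Bounds for Sufficient Reasons in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A *sufficient reason* is a set of input features whose values alone force a prediction. Bassan, Eliav and Gur (2025) proved that, for ReLU networks with $n$ features, a smallest robust sufficient reason is $\Sigma_2^P$-hard to approximate within $n^{1/2-\epsilon}$. Classical results on monotone minimization raise this factor to $n^{1-\epsilon}$. Two questions remain: (i) what ratio can be reached in polynomial time with the help of a verifier, and (ii) how much time does a better ratio cost? We answer both. For all $1\le k\le \ell<n$, we show that distinguishing "$k$ features suffice" from "$\ell$ features do not" is equivalent, under randomized reductions, to deciding an $\exists\forall$ sentence with $\lfloor\binom nk/\binom \ell k\rfloor$ existential candidates. Under the randomized Exponential Time Hypothesis, the optimal polynomial-time ratio has order $n/\log n$, even for one hidden layer. For baseline and probabilistic sufficiency it has order $n$. Under the strong form of the hypothesis, a growing ratio $\rho=o(n/\log n)$ costs time $\exp((1\pm o(1))\,n/(e\rho))$ in the robust case.

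## 1 Introduction

One way to explain a decision of a neural network is to exhibit a few input features that force it. Such a set is called a *sufficient reason*, and smaller ones are easier to interpret (Ribeiro et al., 2018; Ignatiev et al., 2019; Barceló et al., 2020). Bassan et al. (2025) distinguish three forms, according to whether the other features are (i) set to a *baseline*, (ii) sampled, giving *probabilistic* sufficiency, or (iii) chosen adversarially, giving *robust* sufficiency.

Their Theorem 1 shows that finding a smallest robust sufficient reason is $\Sigma_2^P$-complete. Their Theorem 2 states $\Sigma_2^P$-hardness of approximation within $n^{1/2-\epsilon}$ for this form, and NP-hardness within $n^{1-\epsilon}$ for the other two. The exponent $1/2$ can be raised to $1$ by a short reduction from results of Umans (1999) and Ta-Shma et al. (2007), recorded in Appendix B. We therefore take $n^{1-\epsilon}$ as the bound to beat.

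Formal explanation methods repeatedly call a *verifier*, which tests one candidate set. Hardness at the second level matters because it persists when these calls are free. A bound of $n^{1-\epsilon}$, however, does not say whether such methods can efficiently reach a ratio of $n/\log^2 n$, or even $n/2^{\sqrt{\log n}}$. It also does not determine the cost of a ratio such as $\sqrt n$.

**Our contributions.** (i) We characterize every gap version of the robust problem by unconditional reductions, in both directions, to an $\exists\forall$ problem with an explicit number of candidates. (ii) We determine the optimal order of the polynomial-time ratio for all three forms. The lower bounds need only one hidden layer. (iii) We determine the trade-off between time and ratio for the robust form, including the leading constant in the exponent. The algorithms in (ii) and (iii) are standard. The new results are the matching lower bounds, which apply to algorithms that can inspect every weight of the network.

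## 2 Forms of Sufficiency and Approximation

Let $f$ be a ReLU classifier on $\mathbb R^n$ with rational weights, and write $f(\mathbf x)$ for the predicted class. The vector $(\mathbf x_S;\mathbf z_{\bar S})$ agrees with $\mathbf x$ on $S\subseteq[n]$ and with $\mathbf z$ elsewhere.

**Definition 1.** $S$ is a *baseline sufficient reason* for a baseline $\mathbf z$ if $f(\mathbf x_S;\mathbf z_{\bar S})=f(\mathbf x)$.

**Definition 2.** $S$ is a *robust sufficient reason* for radius $r$ if $f(\mathbf x_S;\mathbf z_{\bar S})=f(\mathbf x)$ whenever $\|\mathbf z-\mathbf x\|_p\le r$.

**Definition 3.** $S$ is a *probabilistic sufficient reason* for $\mathcal D$ and $\delta$ if $\Pr_{\mathbf z\sim\mathcal D}[f(\mathbf z)=f(\mathbf x)\mid \mathbf z_S=\mathbf x_S]\ge1-\delta$.

Every superset of a robust sufficient reason is again one. The other two forms lack this monotonicity. Our lower bounds hold for every fixed $p\in[1,\infty]$, rational $r>0$ and $\delta\in(0,1)$, with $\mathcal D$ uniform on $[0,1]^n$.

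We write $\mathrm{opt}$ for the smallest size of a sufficient reason and $N$ for the encoding length of the instance. A *$\rho$-approximation* returns, with probability at least $2/3$, a sufficient reason of size at most $\rho(n)\cdot\mathrm{opt}$.

A *verifier-aided* algorithm receives the instance and an oracle that decides whether a set is sufficient for that instance. In the robust case, each negative answer comes with a counterexample. The algorithm must work with every correct oracle. Some oracle is needed for the robust question to be interesting, since deciding whether $\mathrm{opt}=0$ is already coNP-hard (Katz et al., 2017).

We use the randomized Exponential Time Hypothesis (rETH), its strong form (rSETH), and a second-level analogue ($\Sigma_2$-ETH). Appendix A states all three.

## 3 The Cost of Approximating Minimal Sufficient Reasons

**An exact characterization.** For $1\le k\le\ell<n$, put
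$$\Lambda=\Lambda(n,k,\ell):=\binom nk\Big/\binom\ell k=\prod_{i=0}^{k-1}\frac{n-i}{\ell-i}.$$
A random $\ell$-set contains a given $k$-set with probability $1/\Lambda$. We compare two problems.

> **Gap-R-MSR$(n,k,\ell)$**
> **Input:** A robust instance with $n$ features.
> **Output:** *Yes* if $\mathrm{opt}\le k$, and *No* if $\mathrm{opt}>\ell$.

> **$\exists\forall$-SAT$(W)$**
> **Input:** A Boolean circuit $C(u,y)$, with the integer $u$ written in binary.
> **Output:** *Yes* if some $u\in\{0,\dots,W-1\}$ satisfies $C(u,y)=1$ for all $y$, and *No* otherwise.

**Theorem 1.** *Let $1\le k\le\ell<n$ and $W=\lfloor\Lambda(n,k,\ell)\rfloor$. The following randomized reductions exist, and run in time polynomial in $n$ and the input length, uniformly in $k$ and $\ell$.*

*(i) From $\exists\forall$-SAT$(W)$ to Gap-R-MSR$(n,k,\ell)$. It always maps Yes to Yes, and maps No to No with probability at least $1-2^{-n}$.*

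*(ii) From Gap-R-MSR$(n,k,\ell)$ with $p=\infty$ to $\exists\forall$-SAT$(W)$. It maps Yes to Yes with probability at least $1/5$, and always maps No to No.*

*Proof sketch.* The complete argument is in Appendix B. Following Umans (1999), we place the candidates $u$ at the leaves of a tree and encode each by the features that label its path. We replace his disperser by one pseudorandom label per node. We also tune the branching so that an $\ell$-set contains the labels of fewer than two paths to each level, in expectation. This leaves room for $\Lambda$ leaves at depth $k$. A moment bound shows that, with high probability, *every* $\ell$-set contains only $O(nk)$ paths to each level. The network can then list the candidates in a set and read their refutations from a free feature.

Theorem 1 identifies which gaps are hard.

**Corollary 1.** *Let $k(n)$ and $\ell(n)$ be polynomial-time computable. If $k(n-\ell)\ge n^{1+\epsilon}$ for some $\epsilon>0$ and all large $n$, then Gap-R-MSR is $\Sigma_2^P$-hard under randomized reductions. If $k(n-\ell)\le n^{1+o(1)}$, then a verifier-aided algorithm solves it in time $2^{n^{o(1)}}\mathrm{poly}(N)$.*

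For example, for small $\epsilon>0$, it is hard to tell whether $n^{1/2+\epsilon}$ features suffice or all but $n^{1/2+\epsilon}$ are needed. The exponent $1/2$ is the boundary between the two cases.

**The polynomial-time threshold.** The next theorem gives matching bounds for each form of sufficiency.

**Theorem 2.** *Consider polynomial-time verifier-aided algorithms.*

*(i) For robust sufficient reasons, ratio $\gamma n/\log n$ is achievable for every constant $\gamma>0$ and all large $n$. Under rETH, no ratio $o(n/\log n)$ is achievable. Under $\Sigma_2$-ETH, this remains true with an unrestricted SAT oracle.*

*(ii) For baseline and probabilistic sufficient reasons, ratio $\gamma n$ is achievable for every constant $\gamma>0$ and all large $n$. Under rETH, no ratio $o(n)$ is achievable.*

*All these lower bounds hold for networks with one hidden layer.*

*Proof sketch.* The complete argument is in Appendix C, where most of the work concerns (i). With one hidden layer, we let the counterexample carry a transcript of the tree search, which the network only checks. The transcript occupies input features, so its length must be within a constant factor of the number of labels. We achieve this with a search tree of linear size and a hash function evaluated by a constant number of table lookups.

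**The time–ratio trade-off.** Better ratios have the following price.

**Theorem 3.** *Let $\rho:\mathbb N\to\mathbb N_{\ge1}$ be nondecreasing and polynomial-time computable, with $\rho\to\infty$ and $\rho=o(n/\log n)$. Consider verifier-aided $\rho$-approximations for robust sufficient reasons.*

*(i) There is one running in time $\exp\big((1+o(1))\frac{n}{e\rho}\big)\mathrm{poly}(N)$.*

*(ii) Under rSETH, none runs in time $\exp\big((1-\eta)\frac{n}{e\rho}\big)\mathrm{poly}(N)$ for any $\eta>0$.*

*(iii) Under rETH, none runs in time $2^{o(n/\rho)}\mathrm{poly}(N)$, even for one hidden layer.*

The proof is in Appendix D. In particular, under rSETH the ratio $n^{1/2-\epsilon}$ of Bassan et al. costs time $\exp((1/e\pm o(1))\,n^{1/2+\epsilon})$, up to a polynomial in $N$.

## 4 Related Work

**Complexity of sufficient reasons.** Barceló et al. (2020) proved $\Sigma_2^P$-completeness for networks with Boolean inputs. Wäldchen et al. (2021) proved $\mathrm{NP}^{\mathrm{PP}}$-completeness and $n^{1-\epsilon}$ inapproximability for the Boolean probabilistic problem. Bassan et al. (2025) treated continuous inputs. More recently, Bassan et al. (2026) ruled out bounded ratios for local probabilistic reasons, even with a single baseline, and Refaeli et al. (2026) proved $\Sigma_2^P$-hardness for additive models with interactions of constant order. Theorem 2(ii) is an elementary sharpening of these inapproximability results.

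**Monotone minimization.** The closest work is Umans (1999), strengthened by Ta-Shma et al. (2007); Gharibian and Kempe (2012) give an exposition. Encoding candidates by paths and decoding by a pruned search is Umans's idea. The dispersers used there lose polynomial factors in the witness length, and Theorem 1 removes this loss. Dick and Umans (2009) paired a second-level hardness result with an NP-oracle approximation for a DNF problem. Marx (2013) and Guruswami et al. (2026) study parameterized inapproximability for monotone circuits. The sampling algorithm of Theorem 3(i) is the approximate exhaustive search of Esmer et al. (2022), who proved it optimal for constant ratios given only a membership oracle. The partitioning algorithm of Theorem 2(i) is folklore.

**Codes and hashing.** Hashing every prefix of a message to a position also underlies the concurrent codes of Baird et al. (2007). Our shallow construction uses the recursive hash function of Christiani et al. (2015), which builds on Siegel (2004).

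## 5 Limitations

Our reductions for the robust form are randomized and use real-valued features. We do not claim the same bounds for Boolean inputs. As in Bassan et al. (2025), ratios are measured in the number of features rather than the network size. The time lower bounds are conditional, and $\Sigma_2$-ETH, used only for the SAT-oracle statement, is less established than rETH. Finally, Theorem 1 and the optimality of the constant $1/e$ use deep networks. For one hidden layer we determine the exponent only up to a constant factor.

## 6 Conclusion

Under standard hypotheses, access to a network's weights gives essentially no worst-case advantage over blindly submitting feature sets to a verifier. In polynomial time, the monotonicity of robust sufficiency improves the trivial ratio $n$ by a factor of order $\log n$ and no more. For the other two forms, only constant-factor improvements are possible.

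## References

- L. Baird, W. Bahn, M. Collins. Jam-resistant communication without shared secrets through the use of concurrent codes. Technical report, U.S. Air Force Academy, 2007.
- P. Barceló, M. Monet, J. Pérez, B. Subercaseaux. Model interpretability through the lens of computational complexity. NeurIPS, 2020.
- S. Bassan, R. Eliav, S. Gur. Explain yourself, briefly! Self-explaining neural networks with concise sufficient reasons. ICLR, 2025.
- S. Bassan, X. Huang, G. Katz. Unifying formal explanations: A complexity-theoretic perspective. arXiv:2602.18160, 2026.
- T. Christiani, R. Pagh, M. Thorup. From independence to expansion and back again. STOC, 2015.
- K. Dick, C. Umans. Improved inapproximability factors for some $\Sigma_2^p$ minimization problems. ECCC TR09-107, 2009.
- B. C. Esmer, A. Kulik, D. Marx, D. Neuen, R. Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. arXiv:2206.13481, 2022.
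- S. Gharibian, J. Kempe. Hardness of approximation for quantum problems. arXiv:1209.1055, 2012.
- V. Guruswami, B. Lin, X. Ren, X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.
- A. Ignatiev, N. Narodytska, J. Marques-Silva. Abduction-based explanations for machine learning models. AAAI, 2019.
- R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. JCSS, 2001.
- G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. CAV, 2017.
- D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. JCSS, 2013.
- I. Refaeli, Y. Y. Elboher, G. Katz, S. Bassan. Do feature interactions break explainability? Provable explanations for any-order neural additive models. arXiv:2611.11224, 2026.
- M. T. Ribeiro, S. Singh, C. Guestrin. Anchors: High-precision model-agnostic explanations. AAAI, 2018.
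- M. Sälzer, M. Lange. Reachability is NP-complete even for the simplest neural networks. Reachability Problems, 2021.
- A. Siegel. On universal classes of extremely random constant-time hash functions. SIAM J. Comput., 2004.
- A. Ta-Shma, C. Umans, D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. Combinatorica, 2007.
- C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. FOCS, 1999.
- S. Wäldchen, J. Macdonald, S. Hauch, G. Kutyniok. The computational complexity of understanding binary classifier decisions. JAIR, 2021.

# Appendix

**Appendix A** states the hypotheses and conventions.
**Appendix B** proves Theorem 1 and Corollary 1.
**Appendix C** proves Theorem 2.
**Appendix D** proves Theorem 3.

## A Complexity Background and Conventions

**Hypotheses.** Algorithms are randomized with bounded error, and writing an oracle query counts toward the running time. The first two hypotheses are randomized versions of those of Impagliazzo and Paturi (2001). For the second we need only its consequence for CNF-SAT.

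- **rETH.** For some $\eta>0$, 3-SAT on $m$ variables cannot be decided in time $O(2^{\eta m})$.
- **rSETH.** For no $\eta>0$ can satisfiability of a CNF $\psi$ on $m$ variables be decided in time $2^{(1-\eta)m}\mathrm{poly}(|\psi|)$.
- **$\Sigma_2$-ETH.** For some $\eta>0$, sentences $\exists u\in\{0,1\}^m\,\forall y\in\{0,1\}^m\,\varphi(u,y)$, with $\varphi$ a 3-DNF, cannot be decided in time $O(2^{\eta m})$ with a SAT oracle.

We write $\log$ for the base-two logarithm.

**Networks.** Every reduction takes $\mathbf x=\mathbf 0$ and builds a score $F:\mathbb R^n\to\mathbb R$. The classifier has outputs $(0,F)$, with ties going to the first class, so the prediction records whether $F>0$.

In the robust constructions $F(\mathbf 0)<0$. A *counterexample* for $S$ is then a point with $\mathbf z_S=\mathbf 0$ and $F(\mathbf z)>0$. Each construction comes with an integer $G$ such that every set with a counterexample in $\mathbb R^n$ has one in $\{0,\dots,G\}^n$. Replacing $F(\mathbf z)$ by $F(nG\mathbf z/r)$ moves these points into $[0,r/n]^n$, which lies in the radius-$r$ ball of every $p$-norm. It is therefore enough to analyze sufficiency over $\mathbb R^n$.

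## B Proof of Theorem 1

We first show how to turn a nondeterministic test on sets into a network without adding features.

**Lemma 1.** *Let $R(T,w)$ be a Boolean circuit whose inputs are the indicator vector of $T\subseteq[n]$ and a string $w\in\{0,1\}^b$. Suppose $R([n],w)=0$ for all $w$. In polynomial time one can construct a network with $n$ features for which $S$ is insufficient if and only if $R(T,w)=1$ for some $T\supseteq S$ and some $w$.*

*Proof.* Let $\mathrm{clip}(a)=\mathrm{ReLU}(a)-\mathrm{ReLU}(a-1)\in[0,1]$. The network computes
$$\tau_i=1-\mathrm{clip}(z_i),\qquad a_b=\sum_{i}\mathrm{ReLU}(z_i-1),$$
and then, for $j=b-1,\dots,0$,
$$\tilde w_j=\mathrm{clip}(a_{j+1}-2^j+1),\qquad a_j=a_{j+1}-2^j\tilde w_j .$$
If $a_b$ is an integer in $[0,2^b)$, the $\tilde w_j$ are its binary digits. Evaluate $R$ on $(\tau,\tilde w)$, using $\min$, $\max$ and $a\mapsto1-a$ for AND, OR and NOT. Let $F$ be the result minus $1/2$. This is a ReLU network of polynomial size, and $F(\mathbf 0)=-1/2$.

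Suppose $R(T,w)=1$ with $T\supseteq S$. Then $T\ne[n]$. Set $z_i=0$ on $T$ and $z_i=1$ elsewhere, and add the integer $w$ to one coordinate outside $T$. Then $F(\mathbf z)=1/2$, so $\mathbf z\in\{0,\dots,2^b\}^n$ is a counterexample.

Conversely, let $\mathbf z$ be any counterexample. Round each $\tau_i$ and $\tilde w_j$ to $1$ if it exceeds $1/2$ and to $0$ otherwise, obtaining $(T,w)$. Since $\tau_i=1$ on $S$, we have $T\supseteq S$. By induction over the gates, a real value above $1/2$ implies Boolean value $1$, and a real value below $1/2$ implies Boolean value $0$. Hence $R(T,w)=1$. ∎

*Remark.* Consider circuits $V$ for which $\{T:\forall y\ V(T,y)=1\}$ is nonempty and closed under supersets. Approximating the smallest size of a member within $|V|^{1-\epsilon}$ is $\Sigma_2^P$-hard (Umans, 1999; Ta-Shma et al., 2007). Lemma 1 with $R=\neg V$ gives the deterministic $n^{1-\epsilon}$ hardness mentioned in Section 1. We do not use this below.

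Consider a rooted tree whose non-root nodes are labeled by features. A node is *alive for $T$* if all labels on its path from the root belong to $T$. The root is always alive.

**Lemma 2.** *Given $1\le k\le\ell<n$, one can sample in time $\mathrm{poly}(n)$ a description of a labeled tree of depth $k$ with the following properties. It has at least $\Lambda$ leaves, each node has at most $2n$ children, and children and labels are computable in time $\mathrm{poly}(n)$. With probability at least $1-2^{-n}$, every $T$ with $|T|\le\ell$ has at most $K:=24nk$ alive nodes on each level.*

*Proof.* **The tree.** For $0\le j\le k$, put
$$p_j=\prod_{i=0}^{j-1}\frac{\ell-i}{n-i},\qquad b_j=\lceil\log(1/p_j)\rceil,\qquad\text{so that}\quad 1\le 2^{b_j}p_j<2. \tag{1}$$
Level $j$ is a copy of $\{0,1\}^{b_j}$. The parent of a level-$j$ node is its prefix of length $b_{j-1}$ on level $j-1$. Since $p_k=1/\Lambda$, there are at least $\Lambda$ leaves, and $b_k\le n$. A node on level $j<k$ has $2^{b_{j+1}-b_j}\le 2p_j/p_{j+1}\le2n$ children.

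**The labels.** Identify the nodes with distinct elements of $\mathbb F_{2^{3n}}$. Choose a uniformly random polynomial $g$ of degree less than $3nk$ over this field. Its values, read as integers, are uniform and $3nk$-wise independent.

For a node $v$ on level $j\ge1$, exactly $n-j+1$ features do not label a proper ancestor of $v$. Label $v$ by the one of rank $g(v)\bmod(n-j+1)$ among them. Each rank has probability at most
$$\frac1{n-j+1}+2^{-3n}\le\frac{1+1/(2k)}{n-j+1}.$$

**The moment bound.** Enlarging $T$ keeps alive nodes alive, so fix $T$ with $|T|=\ell$. Put $q_i=(1+\frac1{2k})p_i/p_{i-1}$. For a set $U$ of non-root nodes, put $\mathrm{wt}(U)=\prod_{v\in U}q_{\mathrm{level}(v)}$.

Suppose $U$ consists of the non-root nodes of at most $3n$ paths from the root. The values of $g$ on $U$ are independent, and we expose them from the top down. If the parent of a level-$i$ node is alive, exactly $\ell-i+1$ of the $n-i+1$ available labels lie in $T$. Therefore
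$$\Pr[\text{all nodes of }U\text{ are alive}]\le \mathrm{wt}(U).\tag{2}$$

Fix a level $j\ge1$. For $0\le t\le3n$, let $Y_t$ be the sum of $\mathrm{wt}(U)$ over all tuples $(v_1,\dots,v_t)$ of level-$j$ nodes, where $U$ is the set of non-root nodes on their paths. Thus $Y_0=1$.

Given $v_1,\dots,v_{t-1}$, group the choices of $v_t$ by the deepest node $a$ on its path that is the root or lies on an earlier path. There are at most $(t-1)k+1\le3nk$ choices of $a$. If $a$ is on level $i$, its group has at most $2^{b_j-b_i}$ members. Each multiplies the weight by $q_{i+1}\cdots q_j\le 2p_j/p_i$, because $(1+\frac1{2k})^k<2$. By (1), the group contributes a total factor of at most
$$2\cdot\frac{2^{b_j}p_j}{2^{b_i}p_i}\le4.$$
Hence $Y_t\le12nk\,Y_{t-1}$.

Let $Z$ count the alive nodes on level $j$. By (2), $\mathbb E[Z^{3n}]\le Y_{3n}\le(12nk)^{3n}$. Markov's inequality gives $\Pr[Z>K]\le2^{-3n}$. A union bound over at most $2^n$ sets and $k\le 2^n$ levels completes the proof. ∎

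**Hardness: part (i).** Sample the tree of Lemma 2 and read its leaves as integers. Call a leaf $u$ a *solution* if $u<W$ and $C(u,y)=1$ for all $y$. Define $R(T,(y_1,\dots,y_K))$ by the following procedure.

1. Reject if $|T|>\ell$.
2. Compute the alive nodes level by level, rejecting as soon as a level has more than $K$.
3. List the alive leaves below $W$ as $u_1<\dots<u_s$. Accept if and only if $C(u_i,y_i)=0$ for all $i\le s$.

This takes polynomial time for every outcome of the sampling, so it yields a polynomial-size circuit. It rejects $T=[n]$. Apply Lemma 1.

Some witness is accepted with $T$ exactly when

$(*)$ $|T|\le\ell$, no level has more than $K$ alive nodes, and no solution is alive.

Property $(*)$ passes to subsets. Hence $S$ is insufficient if and only if $S$ satisfies $(*)$.

If a solution exists, the $k$ labels on its path form a set violating $(*)$, so $\mathrm{opt}\le k$. If none exists, then with probability at least $1-2^{-n}$ every set of size at most $\ell$ satisfies $(*)$, so $\mathrm{opt}>\ell$. ∎

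When $C$ has no $y$-variables, a verifier for this network runs in polynomial time. It evaluates $R$ on $S$ and, if $R$ accepts, returns the counterexample from Lemma 1. We use this in Appendix D.

**Membership: part (ii).** For $p=\infty$, insufficiency of a given set is in NP (Katz et al., 2017; Sälzer and Lange, 2021). A certificate names a different predicted class and the state of every ReLU. It is checked by solving a system of strict and non-strict linear inequalities.

Choose $s$ with $\binom n\ell\le2^s<2\binom n\ell$. Since $\Lambda=\binom n\ell/\binom{n-k}{\ell-k}$, we have $W\le2^s$. Draw $a,b\in\mathbb F_{2^s}$ independently and uniformly. For $u<W$, compute $au+b$ in the field, read it as an integer modulo $\binom n\ell$, and let $T_u$ be the $\ell$-set with that lexicographic rank. These sets are computable in polynomial time and pairwise independent. Let $C(u,y)=0$ exactly when $y$ certifies that $T_u$ is insufficient.

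If $\mathrm{opt}>\ell$, the result is a No instance. If $\mathrm{opt}\le k$, fix a sufficient set $S$ of size exactly $k$, and let $X$ count the $u<W$ with $T_u\supseteq S$. Each $\ell$-set occurs as $T_u$ with at least half its uniform probability, so $\mu:=\mathbb EX\ge W/(2\Lambda)\ge1/4$. Pairwise independence gives $\mathbb E[X^2]\le\mu^2+\mu$. Hence
$$\Pr[X>0]\ge\frac{\mu^2}{\mu^2+\mu}\ge\frac15 .$$
When $X>0$, some $T_u$ is sufficient and the result is a Yes instance. ∎

**Proof of Corollary 1.** Put $d=n-\ell$. We claim that
$$kd/n\le\ln\Lambda\le4(kd/n)\ln n .$$
The lower bound follows from $\Lambda\ge(n/\ell)^k$ and $\ell/n\le e^{-d/n}$. If $k+d\le n/2$, each factor of $\Lambda$ is at most $1+2d/n$, which gives the upper bound. Otherwise $\max(k,d)>n/4$, and
$$\Lambda\le\min\left\{\tbinom nk,\tbinom nd\right\}\le n^{\min(k,d)}\le n^{4kd/n}.$$

For hardness, take a circuit $C$ with $m$ existential bits, where $m$ is large, and let $n=\lceil m^{1/\epsilon}\rceil$. Then $W\ge2^m$. Extend $C$ by $0$ for $u\ge2^m$ and apply Theorem 1(i). For the algorithm, test $\lceil2\Lambda\rceil$ independent random $\ell$-sets and accept if one is sufficient. ∎

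## C Proof of Theorem 2

**The algorithms.** For (i), split the features into $B=\lceil(2/\gamma)\log n\rceil$ blocks of size at most $\lceil n/B\rceil$. Test all $2^B=\mathrm{poly}(n)$ unions of blocks and return a smallest sufficient one. The blocks meeting an optimal set form a sufficient union. For large $n$, its size is at most $\lceil n/B\rceil\,\mathrm{opt}\le(\gamma n/\log n)\,\mathrm{opt}$.

For (ii), test all sets of size at most $1/\gamma$. Return a smallest sufficient one, or $[n]$ if there is none. The output is optimal in the first case, and has size $n\le\gamma n\cdot\mathrm{opt}$ in the second.

**Constraint systems.** The robust lower bound needs three lemmas. A *system* has variables $X_1,\dots,X_s$ over $\{0,\dots,Q-1\}$ and a set of *forbidden patterns*. Each pattern is a conjunction of one to four atoms of the form "$X_\alpha=a$" or "$i\in T$", where $i\in[n]$. A set $T$ is *feasible* if some assignment makes every forbidden pattern false. Subsets of feasible sets are feasible. Any constraint on at most four variables can be imposed by forbidding the tuples that violate it.

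**Lemma 3.** *Given a system with $1\le s<n$, one can construct in time $(nQ)^{O(1)}$ a network with $n$ features and one hidden layer, for which $S$ is insufficient if and only if $|S|\le n-s$ and $S$ is feasible. A counterexample can be computed from a witnessing assignment within the same time.*

*Proof.* Let $G=sQ+1$ and $\Gamma=\{0,\dots,G\}$. Identify the values $2,\dots,G$ with the pairs $(\alpha,a)$. For $\mathbf z\in\Gamma^n$, let $c(\mathbf z)$ count the coordinates holding a pair. Let $v(\mathbf z)$ count the violations, which are of two kinds:

- two distinct coordinates holding pairs with the same $\alpha$;
- a forbidden pattern with $z_i=0$ for each of its atoms "$i\in T$", together with a choice of a coordinate holding $(\alpha,a)$ for each of its atoms "$X_\alpha=a$".

Put $\Phi=c-s+\frac12-nv$. If $v\ge1$, then $\Phi<0$. If $v=0$, then $c\le s$. So $\Phi(\mathbf z)>0$ exactly when $\mathbf z$ holds each variable once and the resulting assignment witnesses feasibility of $\{i:z_i=0\}$. In particular, $\Phi(\mathbf 0)<0$.

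A grid point with $\mathbf z_S=\mathbf 0$ and $\Phi(\mathbf z)>0$ therefore shows that $|S|\le n-s$ and that $S$ is feasible. Conversely, for such an $S$, write a witnessing assignment in $s$ coordinates outside $S$, and write $1$ in the other coordinates outside $S$. This gives $\Phi=1/2$.

It remains to realize $\Phi$ by a network and control it off the grid. Both $c$ and $v$ are sums of $(nQ)^{O(1)}$ indicators of events $z_{i_1}=a_1,\dots,z_{i_j}=a_j$, with $j\le4$. On $\Gamma^n$, such an indicator equals
$$\mathrm{ReLU}(\lambda+1)-2\,\mathrm{ReLU}(\lambda)+\mathrm{ReLU}(\lambda-1),\qquad \lambda=\sum_{\nu=1}^j(G+1)^{\nu-1}(z_{i_\nu}-a_\nu).$$
Indeed, each difference is an integer in $[-G,G]$, so the integer $\lambda$ vanishes only when all differences do. This extends $\Phi$ to a one-hidden-layer network on $\mathbb R^n$.

From its weights, compute a bound $L$ on its Lipschitz constant for the $1$-norm. Define
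$$F(\mathbf z)=\Phi(\mathbf z)-L\sum_{i=1}^n\mathrm{dist}(z_i,\Gamma).$$
Each distance is a continuous piecewise linear function of one variable with $O(G)$ pieces, so $F$ still has one hidden layer. It agrees with $\Phi$ on the grid. If $\mathbf z'$ is a nearest grid point to $\mathbf z$, then $F(\mathbf z)\le\Phi(\mathbf z')$, and $\mathbf z_S=\mathbf 0$ implies $\mathbf z'_S=\mathbf 0$. Thus every counterexample rounds to one on the grid. ∎

The next lemma is a version of the construction of Christiani et al. (2015). We include a proof for our parameters.

**Lemma 4.** *Fix $c\ge1$, and let $M,Q$ be powers of two with $16M^2\le Q$. In time $O_c(Q^{O(1)})$ one can sample a straight-line program computing a function $h:\mathbb Z_Q^c\to[M]$. Its length depends only on $c$, and each step applies a tabulated function $\mathbb Z_Q^2\to\mathbb Z_Q$. Conditioned on an event of probability at least $1-c/Q$, the values of $h$ are uniform and $M$-wise independent.*

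*Proof.* Put $d=4c+4$. Choose independent uniformly random tables $H_{j,i}:\mathbb Z_Q^2\to\mathbb Z_Q^d$ for $j\in[c]$ and $i\in[d]$. Let $\sigma$ map the empty word to $\mathbf 0\in\mathbb Z_Q^d$. For a word $w$ of length $j-1$ and a digit $a$, set
$$\sigma(wa)=\sum_{i=1}^dH_{j,i}(\sigma_i(w),a).$$
On words of length $c$, let $h=1+(\sigma_1\bmod M)$. This is a program of the required form.

Call length $j$ *good* if every nonempty set of at most $M$ words of length $j$ contains a word $w$ such that, for some $i$, no other word of the set shares the value $\sigma_i(w)$. Length $0$ is good.

Fix the tables with first index below $j$, and suppose length $j-1$ is good. Given at most $M$ distinct words of length $j$, apply goodness to the set of their prefixes of length $j-1$. This yields a word $wa$ and an entry $H_{j,i}(\sigma_i(w),a)$ that no other given word reads. So $\sigma(wa)$ is uniform and independent of the other values. Removing $wa$ and repeating shows that $\sigma$ is uniform and $M$-wise independent on length $j$.

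A set of $s$ words, with $2\le s\le M$, violates goodness only if each coordinate of $\sigma$ takes at most $s/2$ values on it. In one coordinate, at least $s/2$ values must then repeat earlier ones. This has probability at most $2^s(s/Q)^{s/2}\le Q^{-s/4}$. The $d$ coordinates are independent, and there are at most $Q^{cs}$ such sets. So length $j$ fails to be good with probability at most
$$\sum_{s\ge2}Q^{cs}Q^{-(c+1)s}\le1/Q.$$

The required event is that lengths $0,\dots,c-1$ are all good. It does not depend on the tables $H_{c,i}$, so the independence argument applies to length $c$. ∎

In the next lemma, a *formula instance* is a 3-SAT instance on $m$ variables or a sentence as in $\Sigma_2$-ETH, without repeated clauses or terms.

**Lemma 5.** *There is an absolute constant $A$, and for every integer $t\ge1$ a constant $\kappa\ge1$, with the following property. Let $m$ be sufficiently large, and let $M$ be a power of two with $16\le M\le2^{m/t}$. In randomized time $O_t(2^{Am/t})$, a formula instance can be mapped to a network with one hidden layer and $n=\kappa M$ features, such that:*

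*(a) a Yes instance always gives $\mathrm{opt}\le m$;*

*(b) a No instance gives $\mathrm{opt}>M/16$ with probability at least $0.99$;*

*(c) for 3-SAT instances, each verifier query can be answered in time $O_t(2^{Am/t})$.*

*Proof.* **The tree.** Take the binary tree of strings of length at most $m$. A leaf $u$ is a *solution* if it satisfies the 3-CNF, or respectively if $\forall y\,\varphi(u,y)$ holds. A leaf is not a solution exactly when it has a *refutation*: a falsified clause, or respectively a $y$ with $\varphi(u,y)=0$.

Let $Q=2^{2\lceil m/t\rceil+4}$. Then $16M^2\le Q$, and for large $m$, $Q$ exceeds both $m$ and the number of clauses. Encode a node by $t+1$ digits in $\{0,\dots,Q-1\}$. One digit holds its length. The other $t$ hold its bits, padded with zeros, in blocks of $\lceil m/t\rceil$. Label each non-root node $v$ by $h(v)\in[M]$, using Lemma 4 with $c=t+1$.

Condition on the event of Lemma 4. If a set $T$ has more than $M$ alive nodes, then some subtree consisting of the root and $M$ other nodes has all its labels in $T$. By the Catalan bound there are at most $4^{M+1}$ such subtrees. If $|T|\le M/16$, each has all its labels in $T$ with probability at most $16^{-M}$. There are at most $2^M$ possibilities for $T\cap[M]$. Hence, except with total probability at most $4\cdot2^{-M}+(t+1)/Q\le0.01$,
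$$\text{every }T\text{ with }|T|\le M/16\text{ has at most }M\text{ alive nodes.}\tag{3}$$

**The system.** Create $M$ slots. Slot $j$ has variables for the digits of a node $v_j$ and for $t$ digits of a refutation $y_j$. For each $b\in\{0,1\}$, it also has variables for:

- the digits of the child $v_jb$;
- every value in the run of the program for $h$ on these digits, ending in its output $g_{jb}$;
- a pointer $\pi_{jb}$.

We impose the following conditions.

1. The node $v_1$ is the root, and each pointer lies in $\{0,\dots,M\}$.
2. Each digit of $v_jb$ is computed correctly from the length digit and the corresponding digit of $v_j$. These functions are extended arbitrarily to leaves and invalid arguments. Each step of the program is also computed correctly.
3. If $\pi_{jb}=j'\ge1$, each digit of $v_jb$ equals the corresponding digit of $v_{j'}$.
4. For each $a<m$ and $i\in[M]$, the pattern "$v_j$ has length $a$, $\pi_{jb}=0$, $g_{jb}=i$, $i\in T$" is forbidden.
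5. If $v_j$ has length $m$, then $y_j$ refutes it.

Conditions 1–3 are conjunctions of constraints on at most three variables, and condition 4 uses four atoms. For a 3-DNF, condition 5 says that each term is false. A term involves at most three digits besides the length digit. For 3-SAT, condition 5 says that the first digit of $y_j$ names a clause and that each literal of this clause is false. A literal involves one digit besides that index and the length digit.

We thus have a system with $s=\kappa'M$ variables, where $\kappa'\ge1$ depends only on $t$. Put $n=s+M/16$, so that $\kappa=\kappa'+1/16$ and $[M]\subseteq[n]$. Apply Lemma 3. Since $nQ=O_t(2^{3m/t})$, the running time is as claimed.

**Correctness.** We claim that $T$ is feasible if and only if it has at most $M$ alive nodes and no alive solution.

Suppose $T$ is feasible. The root occupies slot $1$. If an alive internal node occupies slot $j$ and its child $v_jb$ is alive, then $g_{jb}\in T$ by condition 2. Condition 4 forces $\pi_{jb}\ne0$, and condition 3 places the child in a slot. By induction every alive node occupies a slot. So there are at most $M$ of them, and condition 5 refutes every alive leaf.

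Conversely, put the alive nodes in the slots, with the root in slot $1$ and in all spare slots. Let the pointer of each alive child name its slot, and set all other pointers to $0$. Fill in the computed values and a refutation of each alive leaf. A child of an alive node that is not itself alive has its label outside $T$, so condition 4 holds. The other conditions hold by construction.

By Lemma 3, $S$ is therefore insufficient exactly when $|S|\le M/16$, at most $M$ nodes are alive for $S$, and no solution is alive. The labels on the path to a solution form a sufficient set, which proves (a). Statement (3) proves (b).

For (c), check $|S|$ and explore the alive nodes, stopping if more than $M$ appear. Evaluate the 3-CNF on the alive leaves. If $S$ is insufficient, build the assignment above and convert it to a counterexample by Lemma 3. ∎

**Hardness for robust sufficient reasons.** Suppose an algorithm achieves ratio $\rho(n)=o(n/\log n)$ in time $O(N^a)$. Fix $t$ and apply Lemma 5 with $M=2^{\lfloor m/t\rfloor}$. Then $m=O_t(\log n)$, so $m\rho(n)=o(n)$. As $n=\kappa M$, we get $m\rho(n)\le M/16$ for large $m$.

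Run the algorithm and accept if its output has size at most $M/16$. By (a) and (b), this decides the formula instance with bounded error. For 3-SAT, we answer verifier queries using (c). The total time is $O_t(2^{A(a+1)m/t})$. Since $t$ is arbitrary, this contradicts rETH.

If the algorithm uses a SAT oracle, apply the same argument to the $\exists\forall$ sentences. The SAT oracle also implements the verifier, by searching for a counterexample on the grid. This contradicts $\Sigma_2$-ETH. ∎

**Hardness for baseline and probabilistic sufficient reasons.** Fix $t$. Split the variables of a 3-CNF into $t$ nonempty blocks of size at most $\lceil m/t\rceil$. Create a feature for each assignment to each block, so that $n=\Theta_t(2^{m/t})$.

A *conflict* is either a pair of features from the same block, or a set of at most three features from distinct blocks that together falsify a clause. Let $\mathcal C$ be the set of conflicts. Choose a rational $\theta=\Theta(1/n)$ with $0<n\theta<\min(\delta,1-\delta)$, and put
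$$\chi_U(\mathbf z)=\mathrm{ReLU}\Big(1-\theta^{-1}\sum_{i\in U}z_i\Big),\qquad F=\sum_{i=1}^n\chi_{\{i\}}-t+\tfrac12-n\sum_{U\in\mathcal C}\chi_U+n|\mathcal C|\,\chi_{[n]} .$$
This network has one hidden layer, and $F(\mathbf 0)=n-t+\frac12>0$.

Suppose $\mathbf z_S=\mathbf 0$ and all other coordinates are at least $\theta$. Then $\chi_U(\mathbf z)$ is the indicator of $U\subseteq S$. Hence $F(\mathbf z)>0$ exactly when $S=[n]$, or when $S$ has $t$ elements and contains no conflict. The latter sets are precisely the satisfying assignments.

The assumption on $\mathbf z$ holds for the baseline $\mathbf 1$. Under the uniform distribution it fails with probability at most $n\theta<\min(\delta,1-\delta)$. For both forms, the sufficient sets are therefore $[n]$ and the satisfying assignments, and a verifier runs in polynomial time.

So $\mathrm{opt}=t$ if the formula is satisfiable, and $\mathrm{opt}=n$ otherwise. A ratio $o(n)$ separates these cases for large $m$. A polynomial-time algorithm with this ratio would decide 3-SAT in time $O_t(2^{O(m/t)})$ for every $t$, contradicting rETH. ∎

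## D Proof of Theorem 3

**Part (i).** Take $n$ large enough that $\rho=\rho(n)>1$. Test $\emptyset$ and $[n]$. For each $k\ge1$ with $\rho k<n$, also test $\lceil2\Lambda(n,k,\rho k)\rceil$ independent uniformly random sets of size $\rho k$. Return a smallest sufficient set found.

If $\mathrm{opt}=0$ or $\rho\cdot\mathrm{opt}\ge n$, the output is a $\rho$-approximation. Otherwise, with probability at least $1-e^{-2}$, some sample for $k=\mathrm{opt}$ contains a fixed optimal set and is therefore sufficient. Since $(a/k)^k\le e^{a/e}$ for all $a,k>0$,
$$\Lambda(n,k,\rho k)\le\Big(\frac{n}{(\rho-1)k}\Big)^k\le\exp\Big(\frac{n}{e(\rho-1)}\Big).$$
As $\rho\to\infty$, this gives the stated running time.

**Part (ii).** Suppose such an algorithm exists for some $\eta\in(0,1)$. Let $\psi$ be a CNF on $m$ variables and put $k=\lceil m\ln2\rceil$. Let $n$ be the least positive integer with $n\ge ek\rho(n)$, which exists because $\rho=o(n)$. Put $\ell=k\rho(n)$. Then $k\le\ell<n$ and
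$$\Lambda\ge(n/\ell)^k\ge e^k\ge2^m.$$

By minimality, $n-1<ek\rho(n-1)\le ek\rho(n)$, so $n/(e\rho(n))<k+1$. Since $\log n=o(n/\rho(n))$, it follows that $n=2^{o(m)}$.

Apply Theorem 1(i) to the circuit that accepts $u$ when $u<2^m$ and $\psi(u)=1$. It has no $y$-variables, so each verifier query can be answered in time $\mathrm{poly}(n,|\psi|)$. Comparing the size of the algorithm's output with $\ell$ decides satisfiability with bounded error. The total time is
$$e^{(1-\eta)(k+1)}\,\mathrm{poly}(n,|\psi|)=2^{(1-\eta)m+o(m)}\,\mathrm{poly}(|\psi|),$$
which contradicts rSETH.

**Part (iii).** Suppose an algorithm runs in time $2^{o(n/\rho)}N^a$. Fix $t$, and let $\kappa$ be as in Lemma 5. Given a 3-CNF on $m\ge2$ variables, choose the least power of two $M\ge16$ with $M\ge16m\rho(\kappa M)$, and put $n=\kappa M$.

Then $M\ge32$, and minimality gives $M/2<16m\rho(n/2)\le16m\rho(n)$. Hence $n/\rho(n)<32\kappa m$. As before, $n=2^{o(m)}$, so $M\le2^{m/t}$ for large $m$ and Lemma 5 applies.

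Since $m\rho(n)\le M/16$, comparing the output size with $M/16$ decides satisfiability with bounded error. Including the simulation of the verifier, this takes time $2^{A(a+1)m/t+o(m)}$. Since $t$ is arbitrary, this contradicts rETH. ∎
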